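# A Short Proof of Single-Step Newton Tracking over Non-Stationary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the learning method of Eisen, Gatsis, Pappas, and Ribeiro, which allocates power among wireless control systems by taking one Newton step on a sampled dual risk in each epoch. Their main theorem gives two conditions under which this step preserves a target accuracy. We prove the theorem using two one-variable integrals and the gradient inequality for convex functions. No convergence theorem for Newton's method is invoked. The first of the two conditions and all assumptions on gradients turn out to be unnecessary, and the constant in the second condition improves from 144 to 48. Like the original proof, ours uses self-concordance of the regularized risk. An example shows that this property cannot be replaced by self-concordance of the individual losses.

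*Index Terms*: Newton's method, self-concordance, empirical risk minimization, wireless control.

## I. Introduction

Control loops that close over wireless links must share a limited power budget, and the best allocation changes with the channel statistics. When these statistics are known only through samples, the dual allocation problem becomes a sequence of empirical risk minimization (ERM) problems, one per epoch. Eisen, Gatsis, Pappas, and Ribeiro [1, Theorem 1] give conditions under which one Newton step per epoch keeps pace with this sequence. Our purpose is to give a simpler proof of that result.

The customary analysis of Newton's method for self-concordant functions is organized around the Newton decrement [2]–[5]. It was applied to ERM with growing sample sizes in [6], [7], and the proof in [1] follows that of Mokhtari and Ribeiro [6]. Gradient estimates first show that the decrement is below $1/4$. The suboptimality for the new risk is then bounded, converted into a decrement, contracted by the quadratic convergence theorem, and converted back. Another established approach follows the distance to the minimizer [8, Sec. 2.2]. Function values are then recovered by passing to the Hessian norm at the minimizer, as in [9].

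We instead bound the new suboptimality by the inner product of two values of a single Taylor remainder, one at the Newton point and one at the minimizer. The whole argument then takes place in one fixed norm. The ingredients are classical. The remainder estimate underlies both the distance bound in [8] and the decrement bound in [3, Sec. 4.1], and the latter reference also shows that a small suboptimality places a point near the minimizer. Our bound on the effect of the drift is [1, Lemma 2], which we reprove. The contribution is the way these ingredients are combined, together with the observation that the second condition of [1] suffices by itself.

We begin by recalling the learning problem and the theorem of [1] (Section II). We then prove a stronger form of that theorem (Section III-A). Self-concordance of the regularized risk, which [1] asserts as a consequence of its assumptions, is stated here as a hypothesis. We show that it is not such a consequence and that the theorem fails without it, and we give a version that needs assumptions on the individual losses only (Section III-B). The main proof does not depend on this last discussion.

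## II. ERM over a Non-Stationary Channel

Consider $m$ control systems with an average power budget $p_{\max}$. System $i$ observes a channel gain $h^i$, transmits with power $p^i\in[0,p_0]$, and succeeds with probability $q(h^i,p^i)$. Its performance at average success rate $y^i$ is $J^i(y^i)$. Dualizing the rate and budget constraints gives the loss

$$
f(\mu,h)=\max_{p,y}\ \sum_{i=1}^m\Big[J^i(y^i)+\mu_i\big(q(h^i,p^i)-y^i\big)\Big]+\mu_{m+1}\Big(p_{\max}-\sum_{i=1}^m p^i\Big).
$$

As in [1], the analysis uses $f$ only through the stated assumptions, so any loss on $\mathbb R^{m+1}$ that satisfies them is allowed.

At epoch $k$ the channel has distribution $\mathcal H_k$, and the expected loss is $L_k(\mu):=\mathbb E_{h\sim\mathcal H_k}f(\mu,h)$. The empirical loss $\tilde L_k$ averages $f$ over $N=Mn$ samples, with $n$ taken from each of the last $M$ epochs. The statistical accuracy $\tilde V_N$ is a constant such that, for each $k$,

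$$
\sup_\mu|\tilde L_k(\mu)-L_k(\mu)|\le\tilde V_N \tag{1}
$$

with high probability (w.h.p.), say at least $1-\gamma$. For a target accuracy $\hat V>0$ and constants $\alpha,\beta>0$, the regularized risk is

$$
\tilde R_k(\mu):=\tilde L_k(\mu)+\frac{\alpha\hat V}{2}\|\mu\|^2-\beta\hat V\sum_{i=1}^{m+1}\log_\epsilon\mu_i. \tag{2}
$$

Here $0<\epsilon<1$, and $\log_\epsilon$ is the logarithm on $[\epsilon,\infty)$, continued to the left by its second order Taylor polynomial at $\epsilon$. We write $\tilde R_k^*$ for the minimum value and call $\mu$ *$\hat V$-optimal* for $\tilde R_k$ if $\tilde R_k(\mu)-\tilde R_k^*\le\hat V$.

### A. Tracking via Newton's method

The method of [1] performs the update

$$
\mu_{k+1}=\mu_k-\nabla^2\tilde R_{k+1}(\mu_k)^{-1}\nabla\tilde R_{k+1}(\mu_k). \tag{3}
$$

Its analysis there assumes convex losses with $\Delta$-Lipschitz gradients, self-concordance, and uniform accuracy of the sampled gradients. It also assumes uniform bounds $D_k$ on $|L_{k+1}-L_k|$ and $\bar D_k$ on $\|\nabla L_{k+1}-\nabla L_k\|$. With $c:=\alpha+\beta/\epsilon^2$, Theorem 1 of [1] states that if $\mu_k$ is $\hat V$-optimal for $\tilde R_k$ and

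$$
\left(\frac{2(\Delta+c\hat V)}{\alpha}\right)^{1/2}+\frac{2\hat V^{1/2}+\bar D_k}{(\alpha\hat V)^{1/2}}<\frac14, \tag{4}
$$

$$
144\,(4\tilde V_N+\hat V+2D_k)^2\le\hat V, \tag{5}
$$

then $\mu_{k+1}$ is $\hat V$-optimal for $\tilde R_{k+1}$ w.h.p.

## III. Convergence Analysis

We first prove the tracking result and afterwards examine its self-concordance hypothesis.

### A. Convergence of a single update

For a convex function $F$, write $\|u\|_x:=(u^T\nabla^2F(x)u)^{1/2}$. Self-concordance has two standard formulations. The one in [2]–[4] requires, for all $x$ and $u$,

$$
|D^3F(x)[u,u,u]|\le2\|u\|_x^3. \tag{6}
$$

The one in [8] requires, whenever $r:=\|w-x\|_x<1$,

$$
(1-r)^2\,\nabla^2F(x)\preceq\nabla^2F(w)\preceq(1-r)^{-2}\,\nabla^2F(x). \tag{7}
$$

We take (7) as the definition, since $\log_\epsilon$ has no third derivative at $\epsilon$. This loses no generality: the last appendix recalls why (6), imposed away from the thresholds, implies (7). We keep only the following part of the setting of [1].

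**Assumption 1.** *The losses $f(\cdot,h)$ are convex and twice continuously differentiable, and $\tilde R_{k+1}$ is self-concordant.*

**Assumption 2.** *The expected losses satisfy $\sup_\mu|L_{k+1}(\mu)-L_k(\mu)|\le D_k$.*

Convexity of the losses gives $\nabla^2\tilde R_k\succeq\alpha\hat VI$. Each risk therefore has a unique minimizer, and (3) is well defined.

The analysis has two steps. The first bounds the accuracy lost when the risk changes, and the second bounds the error that remains after the Newton update.

**Lemma 1.** *Suppose that Assumption 2 holds and that (1) holds at epochs $k$ and $k+1$. If $\mu_k$ is $\hat V$-optimal for $\tilde R_k$, then*

$$
\tilde R_{k+1}(\mu_k)-\tilde R_{k+1}^*\le B_k:=4\tilde V_N+\hat V+2D_k. \tag{8}
$$

**Proof:** See Appendix. ∎

**Lemma 2.** *Consider a twice continuously differentiable self-concordant function $F:\mathbb R^d\to\mathbb R$ with positive definite Hessian and minimizer $x^*$. If $\delta:=F(x)-F(x^*)\le1/48$, then the Newton point $x^+:=x-\nabla^2F(x)^{-1}\nabla F(x)$ satisfies*

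$$
F(x^+)-F(x^*)\le32\,\delta^2. \tag{9}
$$

**Proof:** See Appendix. ∎

The idea behind Lemma 2 is that convexity bounds the left side of (9) by $\nabla F(x^+)^T(x^+-x^*)$. In coordinates where $\nabla^2F(x)=I$, each factor is exactly the error made in linearizing $\nabla F$ at $x$. The first is this error at $x^+$, and the second is this error at $x^*$. Both are of order $\delta$.

The two lemmata give the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\mu_k$ is $\hat V$-optimal for $\tilde R_k$. If*

$$
48\,(4\tilde V_N+\hat V+2D_k)^2\le\hat V, \tag{10}
$$

*then the iterate (3) satisfies*

$$
\tilde R_{k+1}(\mu_{k+1})-\tilde R_{k+1}^*\le\tfrac23\hat V \tag{11}
$$

*on the event that (1) holds at epochs $k$ and $k+1$. This event has probability at least $1-2\gamma$.*

**Proof:** We have $48B_k^2\le\hat V\le B_k$, so $B_k\le1/48$. By Lemma 1, we may apply Lemma 2 to $F=\tilde R_{k+1}$ and $x=\mu_k$, with $\delta\le B_k$. The new suboptimality is at most $32B_k^2\le\frac23\hat V$. The probability follows from the union bound. ∎

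Since (5) implies (10), this proves [1, Theorem 1].

**Remark 1.** Condition (4) and [1, Lemma 1] serve to place $\mu_k$ in the region of quadratic convergence. That task is done here by the inequality $\hat V\le B_k$, which is why no Lipschitz, sampling, or drift bound on gradients is needed. The two results imported in [1, Lemma 3] are also not needed. These are the quadratic contraction of the decrement and the two-sided comparison of the decrement with the suboptimality.

### B. Self-concordance of the regularized risk

In [1], self-concordance of $\tilde R_{k+1}$ is inferred from that of its summands, directly after Assumption 2 of that paper. It is then used in the proof of [1, Lemma 3]. However, (6) need not survive multiplication by a weight smaller than one, such as $1/N$ or $\beta\hat V$. The next example shows that the property must be counted among the hypotheses, whatever proof is used.

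**Example 1.** Take $m=1$, $\alpha=100$, $\beta=1/2$, $\epsilon=10^{-2}$, $\hat V=10^{-9}$, and the abstract loss

$$
f(\mu,h)=49\hat V(\mu_1+\mu_2)+\tfrac1{200}(\mu_1-\mu_2)^2.
$$

This convex quadratic satisfies (6) and has $\Delta=0.02$. It does not depend on $h$, so all sampling errors and drifts vanish. The left side of (4) is below $0.23$, and (5) holds as well.

By symmetry, the minimizer of $\tilde R_k=\tilde R_{k+1}$ lies on the diagonal $\mu=(t,t)/100$, and Newton steps from the diagonal stay on it. The suboptimality there is $\hat Vg(t)$, where

$$
g(t)=\begin{cases}0.98(t-1)+0.01(t^2-1)-\log t,&t\ge1,\\[2pt] 0.51(t-1)^2,&t\le1.\end{cases}
$$

The point $t=3$ is $\hat V$-optimal because $g(3)=2.04-\log3<1$. Since $g'(3)=53/75$ and $g''(3)=59/450$, the Newton step leads to $t=-141/59$. There $g(t)=0.51(200/59)^2>5$, so the new iterate is not $\hat V$-optimal.

The formula displayed in [1, Assumption 2] imposes (6) only along coordinate directions. That form is insufficient even when imposed on the risk itself. Indeed, the present risk satisfies it away from the thresholds, as $|\partial_i^3\tilde R_{k+1}|\le10^{-3}$ and $\partial_i^2\tilde R_{k+1}\ge10^{-2}$.

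If only the individual losses are assumed self-concordant, a tracking result follows by rescaling the risk. This is a standard device, used for regularized ERM by Zhang and Xiao [10].

**Corollary 1.** *Suppose that each $f(\cdot,h)$ is convex, has a $\Delta$-Lipschitz gradient, and satisfies (6). Then Theorem 1 holds without Assumption 1 if (10) is replaced by*

$$
48\max\{\Delta/\alpha,\,1/\beta\}\,(4\tilde V_N+\hat V+2D_k)^2\le\hat V^2. \tag{12}
$$

**Proof:** See Appendix. ∎

When $\tilde V_N\le\hat V$ and $D_k\le\hat V$, condition (12) holds once $\alpha/\Delta$ and $\beta$ exceed an absolute constant.

## IV. Conclusion

We gave a direct proof that one Newton step per epoch tracks a drifting self-concordant risk. The proof bounds the new suboptimality by a product of two Taylor remainders. It requires a single condition, in which the sampling error and the drift enter only through function values.

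## Appendix: Proof of Lemma 1

The regularizers cancel in $\tilde R_{k+1}-\tilde R_k$. Hence (1) and Assumption 2 give $|\tilde R_{k+1}-\tilde R_k|\le\eta:=2\tilde V_N+D_k$ everywhere. The two minimum values then also differ by at most $\eta$, and

$$
\tilde R_{k+1}(\mu_k)\le\tilde R_k(\mu_k)+\eta\le\tilde R_k^*+\hat V+\eta\le\tilde R_{k+1}^*+\hat V+2\eta.\qquad∎
$$

## Appendix: Proof of Lemma 2

The Newton step and (7) are invariant under affine changes of variables. We may therefore assume that $x=0$ and $\nabla^2F(0)=I$. Then $\|\cdot\|_x$ is the Euclidean norm and $x^+=-\nabla F(0)$.

We first locate the minimizer. Write $x^*=ru$ with $r\ge0$ and $\|u\|=1$. Set $\varphi(t):=F(tu)$ and $s:=\min\{r,1/4\}$. Since $\varphi'(r)=0$ and $\varphi''\ge0$, integration by parts and (7) give

$$
\delta=\int_0^r t\,\varphi''(t)\,dt\ \ge\ \int_0^s t(1-t)^2\,dt\ =\ \frac{s^2}2-\frac{2s^3}3+\frac{s^4}4\ \ge\ \frac{s^2}3+\frac{s^4}4.
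$$

The case $s=1/4$ would contradict $\delta\le1/48$. Thus $r<1/4$ and $r^2\le3\delta$.

Next consider the remainder $E(w):=\nabla F(w)-\nabla F(0)-w$. At distance $t<1$ from the origin, (7) gives $\|\nabla^2F-I\|\le(1-t)^{-2}-1$, because $1-(1-t)^2\le(1-t)^{-2}-1$. Integrating along the segment from $0$ to $w$, we get

$$
\|E(w)\|\le\int_0^{\|w\|}\big[(1-t)^{-2}-1\big]\,dt=\frac{\|w\|^2}{1-\|w\|},\qquad\|w\|<1. \tag{13}
$$

By the definitions of $x^*$ and $x^+$,

$$
E(x^*)=x^+-x^*,\qquad E(x^+)=\nabla F(x^+).
$$

Applying (13) at $x^*$ gives $\|E(x^*)\|\le\frac43r^2$, so $\|x^+\|\le r+\frac43r^2\le\frac43r\le\frac13$. Applying (13) at $x^+$ then gives $\|E(x^+)\|\le\frac32(\frac43r)^2=\frac83r^2$. By convexity,

$$
F(x^+)-F(x^*)\le\nabla F(x^+)^T(x^+-x^*)=E(x^+)^TE(x^*)\le\tfrac{32}{9}r^4\le32\,\delta^2.\qquad∎
$$

## Appendix: Proof of Corollary 1

Set $F:=\tilde R_{k+1}$ and $\theta:=\max\{\Delta/\alpha,1/\beta\}/\hat V$. Write $F=\frac{\alpha\hat V}2\|\cdot\|^2+\sum_j a_jg_j$, where $a_j>0$ and each $g_j$ is a sampled loss or a function $-\log_\epsilon\mu_i$. Each $g_j$ satisfies $\nabla^2g_j\preceq\theta\nabla^2F$. For a loss, this follows from $\nabla^2g_j\preceq\Delta I$ and $\alpha\hat VI\preceq\nabla^2F$. For a logarithm, it follows from $\beta\hat V\nabla^2g_j\preceq\nabla^2F$. Away from the thresholds we obtain

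$$
|D^3F[u,u,u]|\le2\sum_ja_j\,(u^T\nabla^2g_j\,u)^{3/2}\le2\sqrt\theta\,(u^T\nabla^2F\,u)^{3/2}.
$$

Thus $\theta F$ satisfies (6) there, and hence satisfies (7). It has the same Newton step as $F$.

Condition (12) reads $48\theta B_k^2\le\hat V$. Since $\hat V\le B_k$, it implies $\theta B_k\le1/48$. Lemma 1 and Lemma 2, the latter applied to $\theta F$, bound the new suboptimality of $F$ by $32\theta B_k^2\le\frac23\hat V$. ∎

## Appendix: Proof that (6) Implies (7)

This is the textbook argument [2], [3, Sec. 4.1], included to confirm that the thresholds do not affect it. Let $F$ have a continuous positive definite Hessian and satisfy (6) outside finitely many hyperplanes. A symmetric trilinear form on a Euclidean space with $|T[u,u,u]|\le C\|u\|^3$ for all $u$ also satisfies $|T[u,v,v]|\le C\|u\|\|v\|^2$ for all $u,v$ [2, Appendix 1].

By continuity we may take $x$ outside the hyperplanes. With $u:=w-x\ne0$, the segment $x+tu$, $0\le t\le1$, then meets them at finitely many points. Fix $v\neq0$ and consider the continuous functions $a(t):=\|u\|_{x+tu}$ and $b(t):=\|v\|_{x+tu}^2$. Except at those points, (6) and the trilinear bound give $|(1/a)'|\le1$ and $|(\log b)'|\le2a$. The first inequality and $a(0)=r$ yield $a(t)\le r/(1-rt)$. The second then yields $|\log b(1)-\log b(0)|\le-2\log(1-r)$, which is (7). ∎
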